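# Sharp Adversarial Risk of NTK Neural Networks at Every Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide ReLU networks are trained on clean data but may be evaluated on perturbed inputs. Hou, Peng and Yang stated that early-stopped NTK networks attain the adversarial minimax rate over Sobolev balls of smoothness $s>d/2$. We determine the adversarial risk of these networks, up to constants, for every $s>0$ and every attack radius. Early stopping is minimax optimal at all radii if and only if $0<s<d/2+1$. This adds the whole range $s\le d/2$, where the targets may be unbounded, and corrects the earlier statement for $s\ge d/2+1$, where we find the exact, slower rate. A data-driven stopping time attains the best rate of all stopping rules, without knowledge of $s$ and without logarithmic loss.

## 1 Introduction

### 1.1 Background

Small changes to an input can ruin the prediction of an accurate neural network [22]. Nonparametric regression gives a benchmark for this effect. For smoothness $s$, dimension $d$, sample size $n$ and attack radius $r$, the minimax adversarial risk has order
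$$r^{2\min(1,s)}+n^{-\frac{2s}{2s+d}}. \tag{1.1}$$
Peng and Yang [14] proved this for Hölder balls, and Hou, Peng and Yang [5] for Sobolev balls on $[0,1]^d$.

The main result on networks in [5], Theorem 4.2, concerns the Neural Tangent Kernel (NTK) regime [7]. It states that gradient flow stopped at time $n^{(d+1)/(2s+d)}$ attains (1.1) when $s>d/2$. This condition makes the target bounded, and it becomes restrictive as $d$ grows. For $s\le d/2$, the optimal estimator in [5] is a ridge estimator followed by a projection and a frequency truncation. For large $s$ there is a different difficulty. The proof in [5] treats Sobolev smoothness as a source condition for the NTK, and on a domain with boundary the two notions can differ.

Two questions therefore remain. For which smoothness levels does ordinary training give an optimally robust network? And how should the training time be chosen?

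### 1.2 Contributions

- **The Adversarial Learning Curve.** We prove matching upper and lower bounds on the worst-case adversarial risk for all $s>0$, all $r\in[0,1]$, and all training times from $1$ up to order $(n/\log n)^{1+1/d}$ (Theorem 3.3).

- **The Exact Range of Optimality.** The stopping time $\min\{n^{(d+1)/(2s+d)},r^{-(d+1)}\}$ attains (1.1) for all $0<s<d/2+1$, with no post-processing. For $s>d/2+1$, the best rate over all stopping rules is $r^2+n^{-(d+2)/(2d+2)}$. At $s=d/2+1$ we find the exact logarithmic factor (Theorem 4.1).

- **Adaptation without Logarithmic Loss.** One data-driven rule attains these rates for all $s>0$ (Theorem 4.2). With a smoother kernel, it also removes the factor $\log^5n$ from the adaptive rate of [5, Theorem 3.5].

- **The Onset of Vulnerability.** For $s\le d/2$, the worst-case adversarial risk can diverge at the time that is optimal for the $L^2$ risk. For every target, the risk is at least of order $\log(e+nr^d)$ from time $n^{1+1/d}$ on, compared with $n^{1+6/d}$ in [5, Theorem 5.3]. The exponent $1+1/d$ is optimal (Section 5).

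### 1.3 Other Related Works

**Adversarial Nonparametric Regression.** Enlarging a bandwidth with the attack radius is an idea of [14], and our cap on the training time is its analogue. Peng [13] shows that TRADES and randomized smoothing of shallow networks attain (1.1), up to logarithms, over a range of Hölder balls. He also shows that smoothing turns $L^2$-optimal estimators into robust ones, and a factor like our $\log(e+r/h)$ appears in his minimax rate for a localized sup-norm loss. These methods change the objective or the fitted function, whereas we only choose when to stop. Lower bounds for interpolators are given in [5, 15].

**Kernel Gradient Flow.** Under source conditions, Zhang, Li and Lin [24] prove optimal $L^2$ rates in probability, including for misspecified targets. Cheng, Chen and Lin [4] prove nearly optimal sup-norm rates. Our stopping rule is a form of Lepski's method [11], and it compares estimators in the empirical norms used by Blanchard, Mathé and Mücke [1].

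**Boundary Effects.** Boundary bias is classical for smoothing splines [17]. Johnson [8] proved that surface spline interpolation of order $m$ has $L^2$ approximation order $m+1/2$ on smooth domains. Our threshold is an instance of the same half-derivative effect. The boundary conditions hidden in a kernel are usually unknown, and norm equivalence does not determine them [9, 19]. We avoid identifying them by adapting Savaré's variational difference quotient method [18] (see also [2]), with dilations of the cube in place of local translations.

## 2 Problem Setup

### 2.1 Adversarial Risk

Let $\Omega=[0,1]^d$. We observe $Y_i=f^*(X_i)+\xi_i$ for $i=1,\dots,n$, where the $X_i$ have law $\mu$. Let $B(x,r)=\{y\in\Omega:|y-x|\le r\}$.

**Definition 2.1 (Adversarial Risk).** For $r\in[0,1]$, put
$$\mathcal L_r(g,f)=\int_\Omega\sup_{y\in B(x,r)}|g(y)-f(x)|^2\,d\mu(x),\qquad R_A(\hat f,f^*)=\mathbb E\,\mathcal L_r(\hat f,f^*).$$

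### 2.2 Sobolev Spaces

Write $\langle\zeta\rangle=(1+|\zeta|^2)^{1/2}$. For $b\in\mathbb R$, the norm of $H^b(\mathbb R^d)$ is $\|w\|_{(b)}=\|\langle\zeta\rangle^b\,\mathcal Fw\|_{L^2}$, where $\mathcal F$ is the unitary Fourier transform. The space $H^b(\Omega)$ consists of the restrictions to $\Omega$, with the quotient norm $\|\cdot\|_{H^b}$. The target lies in $\mathcal H^s(R)=\{f:\|f\|_{H^s}\le R\}$.

### 2.3 The NTK Estimator

We use the network of [5, Section 4.1] and [12]. It is a fully connected ReLU network with $L\ge2$ hidden layers of comparable widths and mirrored initialization, trained by gradient flow on the squared loss. Let $\hat f_t^{NN}$ be its output at time $t$.

Put $\tilde x=(x,1)$, and let $\theta$ be the angle between $\tilde x$ and $\tilde y$. The limiting kernel is
$$K(x,y)=1+|\tilde x||\tilde y|\sum_{l=0}^L\kappa_1^{(l)}(\cos\theta)\prod_{k=l}^{L-1}\kappa_0\big(\kappa_1^{(k)}(\cos\theta)\big).$$
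Here $\kappa_0(\cos\theta)=1-\theta/\pi$ and $\kappa_1(\cos\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$, and superscripts denote iteration.

Let $K_x=K(x,\cdot)$, $G=n^{-1}(K(X_i,X_j))_{i,j}$ and $q_t(z)=(1-e^{-tz})/z$. The NTK estimator is
$$\hat f_t=S_tY,\qquad S_ty=\frac1n\sum_{i=1}^n(q_t(G)y)_i\,K_{X_i},\qquad 0\le t\le\infty .$$
We use two known facts about it. Throughout, $m=(d+1)/2$.

**Lemma 2.1 ([5, Lemma 4.1], based on [3]).** The reproducing kernel Hilbert space (RKHS) $\mathbb H$ of $K$ on $\Omega$ is $H^m(\Omega)$, with an equivalent norm.

**Lemma 2.2 ([12]; see [5, Section 4.1]).** For fixed data with distinct inputs, $\sup_{t\ge0}\sup_{x\in\Omega}|\hat f^{NN}_t(x)-\hat f_t(x)|\to0$ in probability over the initialization as the width tends to infinity.

### 2.4 Technical Assumptions

**Assumption 1 (Covariates).** The $X_i$ are i.i.d., and their density $f_X$ is bounded above and away from zero on $\Omega$.

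**Assumption 2 (Noise).** The $\xi_i$ are i.i.d. and independent of the covariates, and $\mathbb Ee^{a\xi_i}\le e^{a^2\sigma^2/2}$ for all $a\in\mathbb R$.

These are the assumptions of [5], and they are in force throughout. "Gaussian noise" means $\xi_i\sim N(0,\sigma^2)$ with $\sigma>0$. Constants, including those in $\lesssim$ and $\asymp$, may depend on $d,L,s,R,\sigma$ and the density bounds, but not on $n,r,t$. All statements are for $n$ larger than such a constant.

### 2.5 Goal of the Paper

1. How does the worst-case adversarial risk depend on the training time?
2. What is the best rate that a stopping rule can achieve, and can it be achieved adaptively?
3. When does further training destroy robustness?

Sections 3, 4 and 5 treat these questions in turn.

## 3 Adversarial Learning Curve of NTK Neural Networks

Training for time $t$ resolves features of size $h=t^{-1/(d+1)}$. Define
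$$B_s(h)=\begin{cases}h^{2s},&s<\frac d2+1,\\ h^{d+2}\log(e/h),&s=\frac d2+1,\\ h^{d+2},&s>\frac d2+1,\end{cases}\qquad \Gamma_s(r,h)=\begin{cases}r^dh^{2s-d},&s<\frac d2,\\ r^d\log(e+r/h),&s=\frac d2,\\ 0,&s>\frac d2,\end{cases}$$
and
$$\Psi_s(r,h)=r^{2\min(1,s)}+B_s(h)+\Gamma_s(r,h)+\frac{\log(e+r/h)}{nh^d}.$$

The lower bound holds along the whole trajectory.

**Proposition 3.1 (Lower Bound).** Let the noise be Gaussian. Let $s>0$, $r\in[0,1]$, $t\in[1,\infty]$ and $h=\max\{t^{-1/(d+1)},n^{-1/d}\}$. Then
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_t,f^*)\gtrsim\Psi_s(r,h).$$

The upper bound needs logarithmically many observations per resolved cell. Put $h_n=(C_0\log n/n)^{1/d}$, where the constant $C_0\ge1$ is fixed in Lemma A.2.

**Proposition 3.2 (Upper Bound).** Let $s>0$, $r\in[0,1]$, $h\in[h_n,1]$ and $t=h^{-(d+1)}$. Then
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_t,f^*)\lesssim\Psi_s(r,h).$$

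Both propositions are proved in Appendix A. Together they give the learning curve.

**Theorem 3.3 (Adversarial Learning Curve).** For Gaussian noise and every $s>0$, uniformly over $r\in[0,1]$ and $1\le t\le h_n^{-(d+1)}$,
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_t,f^*)\asymp\Psi_s\big(r,t^{-1/(d+1)}\big).$$

*Remark 3.1.* Every estimator pays the first term of $\Psi_s$. The term $B_s$ is the squared bias, which stops improving at $s=d/2+1$ because of the boundary. The term $\Gamma_s$ arises when the network learns narrow peaks of $f^*$ and the adversary moves nearby inputs onto them. The last term is the largest squared value of the fitted noise within reach of the adversary.

## 4 NTK Neural Networks Are Adversarially Optimal Exactly When $s<d/2+1$

### 4.1 Optimal Early Stopping

Define
$$\rho_n=\begin{cases}n^{-\frac{2s}{2s+d}},&0<s<\frac d2+1,\\[2pt] n^{-\frac{d+2}{2d+2}}(\log n)^{\frac d{2d+2}},&s=\frac d2+1,\\[2pt] n^{-\frac{d+2}{2d+2}},&s>\frac d2+1,\end{cases}\qquad h_*=(n\rho_n)^{-1/d},\qquad t_*=h_*^{-(d+1)}.$$
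Then $B_s(h_*)\asymp\rho_n$, and $t_*=n^{(d+1)/(2s+d)}$ when $s<d/2+1$. A *stopping rule* is any measurable function of the data with values in $[0,\infty]$. It may depend on $s,R,r$ and $\sigma$.

**Theorem 4.1 (Main Theorem).** Let $s>0$ and $r\in[0,1]$.

(i) For $t=\min\{t_*,r^{-(d+1)}\}$,
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_t,f^*)\lesssim r^{2\min(1,s)}+\rho_n .$$
If $s>d/2$, the same bound holds for $t=t_*$.

(ii) For Gaussian noise, with the infimum taken over all stopping rules,
$$\inf_{\hat t}\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_{\hat t},f^*)\asymp r^{2\min(1,s)}+\rho_n .$$

In particular, early stopping attains the minimax rate (1.1) uniformly in $r$ if and only if $s<d/2+1$.

The threshold comes from the way the NTK changes under dilations of the cube. See Appendices A.2 and B.

*Remark 4.1.* For $s\ge d/2+1$ and $r^2=o(\rho_n)$, part (ii) contradicts Theorem 4.2 of [5] as stated. For $s>d/2+1$, Theorem 3.3 shows that the stopping time proposed there has worst-case risk of order $r^2+n^{-(d+2)/(2s+d)}$. In this range a single polynomial target, a multiple of $x_1^k$, already forces the lower bound $\rho_n$. The minimax rate (1.1) itself is unaffected.

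### 4.2 Adaptivity via Lepski's Method

Let $J$ be the largest integer with $2^{Jd}\le n/\log^2n$, and put $t_j=2^{2mj}$. For $1\le j\le J$ define
$$A_j=G(G+t_j^{-1})\big(q_{t_j}(G)-q_{t_{j-1}}(G)\big)^2,\qquad V_j=\frac{\sigma^2}{n}\big(2\operatorname{tr}A_j+6\cdot2^{jd}\big).$$
We select the last time at which the fit changes by more than noise can explain:
$$\hat\jmath=\max\{j\le J:\ n^{-1}Y^\top A_jY>4V_j\},$$
with $\hat\jmath=0$ if the set is empty. This choice uses only the data and $\sigma$. Let $j_r=\lfloor\log_2(1/r)\rfloor$, with $j_0=\infty$, and set
$$\hat t=t_{\hat\jmath},\qquad \hat t_r=t_{\min(\hat\jmath,j_r)}.$$

**Theorem 4.2 (Adaptive Stopping).** For every $s>0$ and $r\in[0,1]$,
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_{\hat t_r},f^*)\lesssim r^{2\min(1,s)}+\rho_n .$$
If $s>d/2$, the same bound holds for $\hat t$, which does not depend on $r$.

For $s\le d/2$, some dependence on $r$ is unavoidable [5, Section 3.2].

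*Remark 4.2.* The proof also applies to any kernel whose RKHS is $H^m(\Omega)$ for some $m\ge(d+1)/2$. It then gives the rate (1.1) for all $0<s\le m$. Adaptation over any range $(0,s_{\max}]$ therefore costs only a constant factor.

### 4.3 Networks of Finite Width

**Corollary 4.3.** Fix $n$, $f^*\in\mathcal H^s(R)$ and $p\in(0,1)$. Let $\tilde t$ be one of the stopping times in Theorems 4.1(i) and 4.2, under the condition on $s$ stated there. For all sufficiently large widths, with probability at least $1-p$ over the data and the initialization,
$$\mathcal L_r(\hat f^{NN}_{\tilde t},f^*)\lesssim p^{-1}\big(r^{2\min(1,s)}+\rho_n\big).$$
Conversely, for every finite stopping rule $\tilde t$, the lower limit of $\mathbb E\mathcal L_r(\hat f^{NN}_{\tilde t},f^*)$ as the width grows is at least $R_A(\hat f_{\tilde t},f^*)$.

## 5 Longer Training Harms Adversarial Robustness

For rough targets, the cap $r^{-(d+1)}$ in Theorem 4.1 cannot be dropped.

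**Corollary 5.1 (Accurate but Not Robust).** Let the noise be Gaussian and $s<d/2$. Then
$$\sup_{f^*\in\mathcal H^s(R)}R_A(\hat f_{t_*},f^*)\asymp n^{-\frac{2s}{2s+d}}+r^{2\min(1,s)}+r^dn^{\frac{d-2s}{2s+d}}.$$
For $s=d/2$, the last term is replaced by $r^d\log(e+rn^{1/(2d)})$.

Thus $\hat f_{t_*}$ is minimax optimal without an attack, while its worst-case risk diverges for each fixed $r>0$. Later in training, every target is affected.

**Theorem 5.2 (Onset of Divergence).** Let the noise be Gaussian. For every $f^*\in L^2(\Omega)$, $r\in[0,1]$ and $t\in[n^{1+1/d},\infty]$,
$$R_A(\hat f_t,f^*)\gtrsim\log(e+nr^d),$$
with a constant independent of $f^*$. In contrast, if $s>d/2$, the risk is uniformly bounded over $f^*\in\mathcal H^s(R)$, $r\in[0,1]$ and $1\le t\le(n/(C_0\log n))^{1+1/d}$.

The proofs are in Appendix C.

## 6 Conclusion and Future Directions

Early stopping alone makes an NTK network optimally robust for $0<s<d/2+1$, provided that the training time respects the attack radius when $s\le d/2$. From $s=d/2+1$ on, the boundary limits every stopping rule. In all cases the best rate is attained without knowing $s$.

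For times beyond order $(n/\log n)^{1+1/d}$ we have proved only a lower bound. It would be interesting to find the exact risk there, and to learn whether feature learning removes the boundary limitation.

## Appendix A. Proof of Section 3

### A.1 Preliminaries

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu)$. A subscript $n$ refers to the empirical measure $\mu_n$, and a function is identified with its vector of sample values when needed. Put
$$\|u\|_h^2=\|u\|^2+h^{2m}\|u\|_{\mathbb H}^2,\qquad \|u\|_{h,n}^2=\|u\|_n^2+h^{2m}\|u\|_{\mathbb H}^2,\qquad \mathcal M_r(u)=\mathcal L_r(u,0)^{1/2}.$$
The fitted noise is $Z_t=S_t\xi$, and $\mathbf X$ denotes the design.

Let $P_{\le N}$ and $P_{>N}$ be the Fourier projections onto $|\zeta|\le N$ and $|\zeta|>N$. The *dyadic pieces of $w$ from level $N$* are $w_0=P_{\le N}w$ and $w_j=(P_{\le2^jN}-P_{\le2^{j-1}N})w$ for $j\ge1$. Stein's extension operator $\mathcal E$ is bounded from $H^b(\Omega)$ to $H^b(\mathbb R^d)$ for all $b\ge0$ ([20, Chapter VI] and interpolation).

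Let $Tg=\int g(x)K_x\,d\mu(x)$ and $T_nu=\int u(x)K_x\,d\mu_n(x)$. Then $\langle Tg,v\rangle_{\mathbb H}=\langle g,v\rangle$ and $\langle T_nu,v\rangle_{\mathbb H}=\langle u,v\rangle_n$. For $u\in\mathbb H$ we have $S_tu=(I-e^{-tT_n})u$.

The function $q_t(z)$ increases with $t$, and $q_t(z)\le\min(t,1/z)\le2/(z+t^{-1})$. Spectral calculus gives
$$\|S_ty\|_{h,n}^2=\langle y,G(G+t^{-1})q_t(G)^2y\rangle_n\le2\|y\|_n^2\qquad(t=h^{-2m}), \tag{A.1}$$
and, for $u,v\in\mathbb H$,
$$|\langle u-S_tu,v\rangle_n|\le t^{-1}\|u\|_{\mathbb H}\|v\|_{\mathbb H},\qquad \|u-S_tu\|_n^2\le t^{-1}\|u\|_{\mathbb H}^2. \tag{A.2}$$

Fix $\psi\in C_c^\infty((-\frac12,\frac12)^d)$ with $0\le\psi\le1$ and $\psi=1$ on $[-\frac14,\frac14]^d$. If $\delta\le1$ and the summands below have disjoint supports, then
$$\Big\|\sum_ia_i\psi\big((\cdot-x_i)/\delta\big)\Big\|_{(b)}^2\lesssim\delta^{d-2b}\sum_ia_i^2\qquad(b\ge0). \tag{A.3}$$
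For integer $b$ this follows by scaling, and Hölder's inequality in frequency gives the other cases. Such sums interpolate any data at distinct points, so $G$ is almost surely invertible.

We also need
$$(1+r/h)^dB_s(h)\lesssim r^{2\min(1,s)}+B_s(h)+\Gamma_s(r,h). \tag{A.4}$$
This is immediate if $r\le h$ or $s<d/2$. Otherwise put $s'=\min(s,m)\ge d/2$. The left side is then $\lesssim r^dh^{2s'-d}\le r^{2s'}\le r^{2\min(1,s)}$.

**Lemma A.1 (Local Suprema).** Let $0<h\le1$ and $u\in\mathbb H$.

(a) $\mathcal M_r(u)^2\lesssim(1+r/h)^d\|u\|_h^2$.

(b) $\mathcal L_r(u,u)\lesssim(r/h)^{1/2}\|u\|_h^2$ for $r\le h$.

(c) $|u(x)|\lesssim h^{-d/2}\|u\|_h$ and $|u(x)-u(y)|\lesssim h^{-d/2}(|x-y|/h)^{1/4}\|u\|_h$.

(d) If $f\in\mathcal H^s(R)$ and $F=P_{\le1/h}\mathcal Ef$, then $\mathcal L_r(F,F)\lesssim r^{2\min(1,s)}+\Gamma_s(r,h)$.

*Proof.* Suppose that $w=P_{\le N}w$. Then $w=w*\varphi_N$, where $\varphi_N=N^d\varphi(N\cdot)$ for a fixed Schwartz function $\varphi$. By Cauchy–Schwarz, $|w|^2\lesssim|w|^2*|\varphi_N|$. Moreover, $\int\sup_{|z|\le r}|\varphi_N(x+z)|\,dx\lesssim(1+rN)^d$. Applying these facts to $w$ and to $\nabla w$ gives $\|w\|_\infty\lesssim N^{d/2}\|w\|_{(0)}$ and
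$$\mathcal M_r(w)\lesssim(1+rN)^{d/2}\|w\|_{(0)},\qquad \mathcal L_r(w,w)^{1/2}\lesssim(1+rN)^{d/2}\min\{\|w\|_{(0)},\,r\|\nabla w\|_{(0)}\}.$$

The dyadic pieces of $\mathcal Eu$ from level $1/h$ satisfy $\|w_j\|_{(0)}\lesssim2^{-jm}\|u\|_h$. Sum the bounds above over $j$, using $m-d/2\ge1/2$ and $\min(1,a)\le a^{1/4}$. This proves (a), (b) and (c).

For (d), let $r>0$ and take the pieces of $F$ from level $1/r$. The piece $w_0$ contributes at most $Cr^2\|\nabla w_0\|_{(0)}^2\lesssim r^{2\min(1,s)}$. The other pieces vanish unless $2^{j-1}<r/h$, and $\sum_{j\ge1}(2^j/r)^{2s}\|w_j\|_{(0)}^2\lesssim1$. Their contribution is at most a constant times
$$\Big(\sum_{j\ge1}2^{jd/2}\|w_j\|_{(0)}\Big)^2\lesssim r^{2s}\sum_{1\le2^{j-1}<r/h}2^{j(d-2s)}\lesssim r^{2s}+\Gamma_s(r,h).\qquad\square$$

**Lemma A.2 (Design Event).** If $C_0$ is large enough, there is an event $\mathcal G$, determined by $\mathbf X$, on which
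$$\|u\|_h\le4\|u\|_{h,n}\qquad\text{for all }u\in\mathbb H\text{ and }h\ge h_n .$$
It satisfies $\mathbb P(\mathcal G^c)\le1/n$ and, for $f^*\in\mathcal H^s(R)$,
$$\mathbb E\Big[\mathbf 1_{\mathcal G^c}\sup_{t\le n^{2m/d}}\mathcal L_r(\hat f_t,f^*)\Big]\lesssim\frac1n. \tag{A.5}$$

*Proof.* Partition $\Omega$ into equal cubes $Q$ of side $\delta\in[\epsilon h_n/2,\epsilon h_n]$. Let $\mathcal G$ be the event that $\mu_n(Q)\ge\mu(Q)/4$ for all $Q$. If the constant $\epsilon$ is small, then on $\mathcal G$ Lemma A.1(b) gives
$$\|u\|^2\le2\sum_Q\mu(Q)\inf_Qu^2+2\mathcal L_{\sqrt d\delta}(u,u)\le8\|u\|_n^2+\tfrac12\|u\|_{h_n}^2 .$$
Hence $\|u\|_{h_n}^2\le16\|u\|_{h_n,n}^2$. The same inequality follows for larger $h$.

Given $X_i$, apply Chernoff's bound to the other $n-1$ points. For large $C_0$ this gives
$$\mathbb P(\mathcal G^c\mid X_i)\le\sum_Qe^{-(n-1)\mu(Q)/8}\le n^{-1-2m/d}.$$
By (A.1), $\|\hat f_t\|_\infty^2\lesssim\|\hat f_t\|_{\mathbb H}^2\le2t\|Y\|_n^2$. Therefore
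$$\sup_{t\le n^{2m/d}}\mathcal L_r(\hat f_t,f^*)\lesssim1+n^{2m/d}\|Y\|_n^2. \tag{A.6}$$
Finally, $\mathbb E[\mathbf 1_{\mathcal G^c}Y_i^2]\le n^{-1-2m/d}(\|f^*\|^2+\sigma^2)$, which proves (A.5). Boundedness of $f^*$ is not used. $\square$

### A.2 The Effect of the Boundary

For $u\in\mathbb H$, define a distribution on $\mathbb R^d$ by $\nu_u(w)=\langle u,w|_\Omega\rangle_{\mathbb H}$. It is supported in $\Omega$, and $\|\nu_u\|_{(-m)}\asymp\|u\|_{\mathbb H}$ by Lemma 2.1. The distribution $\nu_{K_x}$ is the point mass at $x$, and $\nu_{Tg}=gf_X\mathbf 1_\Omega$.

For $z\in\Omega$ and $0\le\epsilon\le1$, let $\Phi_\epsilon(x)=z+e^{-\epsilon}(x-z)$ and $U_\epsilon u=u\circ\Phi_\epsilon$. Since $\Phi_\epsilon(\Omega)\subset\Omega$, the operators $U_\epsilon$ are uniformly bounded on each $H^b(\Omega)$. Also $\partial_\epsilon U_\epsilon=U_\epsilon D$, where $D=-(x-z)\cdot\nabla$. Thus, for $b\ge0$,
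$$\|(U_\epsilon-I)u\|_{H^b}\lesssim\epsilon\|u\|_{H^{b+1}},\qquad\|(U_\epsilon-I-\epsilon D)u\|_{H^b}\lesssim\epsilon^2\|u\|_{H^{b+2}}. \tag{A.7}$$

Let $U_\epsilon^*$ be the adjoint in $\mathbb H$. Then $U_\epsilon^*K_x=K_{\Phi_\epsilon x}$, and $\nu_{U_\epsilon^*u}$ is the push-forward of $\nu_u$ by $\Phi_\epsilon$. Expanding the inner product gives
$$\langle(U_\epsilon^*-I)u,(U_\epsilon^*-I)v\rangle_{\mathbb H}=\langle(U_\epsilon U_\epsilon^*-I)u,v\rangle_{\mathbb H}-\langle(U_\epsilon-I)u,v\rangle_{\mathbb H}-\langle u,(U_\epsilon-I)v\rangle_{\mathbb H}. \tag{A.8}$$

The next lemma is the only place where we use the formula for $K$.

**Lemma A.3 (Dilations of the NTK).** The operator norm of $U_\epsilon U_\epsilon^*-I$ on $\mathbb H$ is $O(\epsilon)$, uniformly in $z\in\Omega$.

*Proof.* **Step 1: Smoothness in polar coordinates.** Write $y=x+\varrho\omega$ with $\varrho\ge0$ and $|\omega|=1$. The angle between $\tilde x$ and $\tilde y$ is
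$$\theta=\arg\Big(\tilde x\cdot\tilde y+i\varrho\sqrt{1+|x|^2-(x\cdot\omega)^2}\Big).$$
The complex number never lies in $(-\infty,0]$. So $\theta$ is $C^\infty$ in $(x,\varrho,\omega)$, up to $\varrho=0$.

Next,
$$1-\kappa_1(\cos\theta)=\int_0^\theta(1-a/\pi)\sin a\,da=\theta^2g(\theta)\in[0,1],$$
where $g$ is smooth and positive on $[0,\pi]$. Hence $\kappa_1(\cos\theta)=\cos\vartheta(\theta)$ for the smooth map $\vartheta(\theta)=2\arcsin\big(\theta\sqrt{g(\theta)/2}\big)$. It follows that $\kappa_1^{(k)}(\cos\theta)=\cos\vartheta^{(k)}(\theta)$ and $\kappa_0(\kappa_1^{(k)}(\cos\theta))=1-\vartheta^{(k)}(\theta)/\pi$ are smooth on $[0,\pi]$. Therefore $K(x,x+\varrho\omega)$ is smooth in $(x,\varrho,\omega)$.

**Step 2: A Fourier bound.** The dilation sends $(x,\varrho,\omega)$ to $(\Phi_\epsilon x,e^{-\epsilon}\varrho,\omega)$. So $k_\epsilon(x,y)=\partial_\epsilon K(\Phi_\epsilon x,\Phi_\epsilon y)$ is also smooth in these coordinates, uniformly in $\epsilon$ and $z$. Its value at $\varrho=0$ does not depend on $\omega$. Consequently, on compact sets,
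$$\big|\partial_x^\alpha\partial_w^\beta[k_\epsilon(x,x+w)-k_\epsilon(x,x)]\big|\lesssim|w|^{1-|\beta|}\qquad(w\ne0).$$

Choose $\chi\in C_c^\infty$ equal to $1$ on $[-1,1]^d$, and put $b(x,w)=\chi(x)\chi(w)k_\epsilon(x,x+w)$. Subtract the smooth function $\chi(x)\chi(w)k_\epsilon(x,x)$, and split the rest by a smooth dyadic partition of unity in $w$. By integration by parts, the piece with $|w|\asymp2^{-j}$ has Fourier transform
$$O\big(\langle\eta\rangle^{-N}2^{-j(d+1)}\langle2^{-j}\zeta\rangle^{-N}\big)$$
for every $N$. Summing over $j$ gives $|\mathcal Fb(\eta,\zeta)|\lesssim\langle\eta\rangle^{-N}\langle\zeta\rangle^{-2m}$.

**Step 3: Conclusion.** Let $u,v$ be finite combinations of kernel sections. We use Fourier inversion, the inequality $\langle\zeta\rangle^{-m}\lesssim\langle\eta\rangle^m\langle\zeta-\eta\rangle^{-m}$, and Cauchy–Schwarz in $\zeta$:
$$\Big|\iint k_\epsilon\,d\nu_u\,d\nu_v\Big|\lesssim\iint\frac{|\mathcal F\nu_u(\zeta-\eta)|\,|\mathcal F\nu_v(-\zeta)|}{\langle\eta\rangle^{N}\langle\zeta\rangle^{2m}}\,d\zeta\,d\eta\lesssim\|u\|_{\mathbb H}\|v\|_{\mathbb H}.$$
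The double integral on the left equals $\partial_\epsilon\langle U_\epsilon^*u,U_\epsilon^*v\rangle_{\mathbb H}$. Integrate in $\epsilon$ and use the density of such $u,v$. $\square$

Let $\Pi_\delta$ be the spectral projection of $T$ onto the eigenvalues that are at least $\delta^{2m}$. It is orthogonal in both $\mathbb H$ and $L^2(\mu)$. Put
$$\tau_u(\delta)=\|(I-\Pi_\delta)u\|_{\mathbb H},\qquad\Lambda(w)=\sum_{j\ge0}2^{j(m+1/2)}\|w_j\|_{(0)},$$
where the $w_j$ are the dyadic pieces of $w$ from level $1$. Note that $m+\frac12=\frac d2+1$.

**Lemma A.4 (Gain of Half a Derivative).** Let $u=w|_\Omega$ with $\Lambda=\Lambda(w)<\infty$.

(a) For all $\delta>0$, we have $\|P_{>1/\delta}\nu_u\|_{(-m)}\lesssim\Lambda\sqrt\delta$ and $\tau_u(\delta)\lesssim\Lambda\sqrt\delta$.

(b) On $\mathcal G$, for $h\in[h_n,1]$ and $t=h^{-2m}$,
$$\|u-S_tu\|_{h,n}\lesssim\Lambda h^{m+1/2},\qquad\|q_t(G)u\|_n\lesssim\Lambda h^{1/2-m}.$$

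*Proof.* Since $\|u\|_{\mathbb H}\lesssim\Lambda$, we may assume $\delta\le1$. By (A.7), (A.8) and Lemma A.3,
$$\|(U_\epsilon^*-I)v\|_{\mathbb H}^2\lesssim\epsilon\|v\|_{H^m}\|v\|_{H^{m+1}}.$$
Applying this to each $w_j|_\Omega$ and summing gives $\|(U_\epsilon^*-I)u\|_{\mathbb H}\lesssim\Lambda\sqrt\epsilon$ for every center $z$.

The dilation centered at the coordinate vector $e_k$ is the translation by $(e^\epsilon-1)e_k$ followed by the dilation centered at $0$. Subtract the estimates for these two centers and undo the dilation at $0$. This gives
$$\int|e^{ia\zeta_k}-1|^2\langle\zeta\rangle^{-2m}|\mathcal F\nu_u|^2\,d\zeta\lesssim\Lambda^2a\qquad(0<a\le1).$$
The average of $\sum_k|e^{ia\zeta_k}-1|^2$ over $a\in(0,\delta)$ is bounded below when $|\zeta|>1/\delta$. This proves the first bound in (a).

Since $m>1/2$, a dyadic sum now gives $\|P_{\le1/\delta}\nu_u\|_{(0)}\lesssim\Lambda\delta^{1/2-m}$. Splitting $\nu_u$ at frequency $1/\delta$, we obtain for all $v\in\mathbb H$
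$$|\langle u,v\rangle_{\mathbb H}|=|\nu_u(\mathcal Ev)|\lesssim\Lambda\sqrt\delta\,\|v\|_{\mathbb H}+\Lambda\delta^{1/2-m}\|v\|\lesssim\Lambda\delta^{1/2-m}\|v\|_\delta. \tag{A.9}$$
For $v=(I-\Pi_\delta)u$ we have $\|v\|\le\delta^m\|v\|_{\mathbb H}$ and $\langle u,v\rangle_{\mathbb H}=\|v\|_{\mathbb H}^2$. The second bound in (a) follows.

For (b), note that $\|v\|_{h,n}=\|(T_n+t^{-1})^{1/2}v\|_{\mathbb H}$. So (A.9) and Lemma A.2 give
$$\|(T_n+t^{-1})^{-1/2}u\|_{\mathbb H}\lesssim\Lambda h^{1/2-m}.$$
The first claim follows because $(z+t^{-1})e^{-tz}\le t^{-1}$. The second follows because $\|q_t(G)u\|_n^2=\langle u,T_nq_t(T_n)^2u\rangle_{\mathbb H}$ and $zq_t(z)^2\le4/(z+t^{-1})$. $\square$

**Lemma A.5 (No Further Gain).** Let $s\ge m+\frac12$, let $h$ be below a small constant, and put $\ell=(B_s(h)/h^{2m+1})^{1/2}$. There is $f=w|_\Omega\in\mathcal H^s(R)$ with $\Lambda(w)\lesssim\ell$ and
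$$\|(I-\Pi_\delta)f\|\gtrsim\ell\,\delta^{m+1/2}\qquad\text{for all }0<\delta\le h .$$
If $s>m+\frac12$, then $f$ is a fixed multiple of $x_1^k$, with $k$ depending only on $d$ and $L$.

*Proof.* Take $z=0$. We first find $f$ such that
$$\|(U_\epsilon^*-I)f\|_{\mathbb H}\gtrsim\ell\sqrt\epsilon\qquad(0<\epsilon\le h). \tag{A.10}$$

**Step 1: The case $s>m+\frac12$.** Here $\ell=1$. Let $f_0=x_1^k$, which is the restriction of a $C_c^\infty$ function. Since $U_\epsilon f_0=e^{-k\epsilon}f_0$, identity (A.8) and Lemma A.3 give
$$\|(U_\epsilon^*-I)f_0\|_{\mathbb H}^2=\big(2(1-e^{-k\epsilon})+O(\epsilon)\big)\|f_0\|_{\mathbb H}^2 .$$
The constant in $O(\epsilon)$ does not depend on $k$. Fix $k$ large. The right side then has order $\epsilon$ for all small $\epsilon$, so a multiple of $f_0$ satisfies (A.10).

**Step 2: The case $s=m+\frac12$.** Let $\nu=\nu_{f_0}$ and define $\gamma(w)=\nu(Dw)$. Let $\nu^\epsilon$ be the push-forward of $\nu$ by $\Phi_\epsilon$. Then
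$$\mathcal F\nu^\epsilon(\zeta)=\mathcal F\nu(e^{-\epsilon}\zeta),\qquad\mathcal F(\nu^\epsilon-\nu)(\zeta)=\int_0^\epsilon\mathcal F\gamma(e^{-a}\zeta)\,da .$$
Use the second formula for $|\zeta|\le N$, and the first together with Lemma A.4(a) for $|\zeta|>N$. By Step 1, for small $\epsilon$,
$$\sqrt\epsilon\lesssim\|\nu^\epsilon-\nu\|_{(-m)}\lesssim\epsilon\|P_{\le N}\gamma\|_{(-m)}+N^{-1/2}.$$
Taking $\epsilon=M/N$ with a large constant $M$ shows that $\|P_{\le N}\gamma\|_{(-m)}^2\gtrsim N$ for all $N\ge N_0$. By Fubini's theorem,
$$\|P_{\le N}\gamma\|_{(-m-1/2)}^2\gtrsim\int_{N_0}^Na^{-2}\|P_{\le a}\gamma\|_{(-m)}^2\,da\gtrsim\log(N/N_0).$$

Set $N=h^{-1/2}$. By duality there is a real $w=P_{\le N}w$ with $\|w\|_{(s)}=R$ and $\gamma(w)\gtrsim\ell$. Cauchy–Schwarz gives $\Lambda(w)\lesssim\ell$.

Let $f=w|_\Omega$ and $\epsilon\le h$. Then $\epsilon\|f\|_{H^{m+2}}\lesssim hN^{3/2}\le1$. So (A.7), (A.8) and Lemma A.3 yield
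$$\langle(U_\epsilon^*-I)f,(U_\epsilon^*-I)f_0\rangle_{\mathbb H}=-\epsilon\langle Df,f_0\rangle_{\mathbb H}+O(\epsilon)=-\epsilon\gamma(w)+O(\epsilon).$$
Since $\|(U_\epsilon^*-I)f_0\|_{\mathbb H}\lesssim\sqrt\epsilon$ and $\ell$ is large for small $h$, (A.10) follows.

**Step 3: From dilations to the spectrum.** Let $u$ be in the range of $\Pi_\delta$. Then $\|\nu_u\|_{(0)}\lesssim\|T^{-1}u\|\le\delta^{-m}\|u\|_{\mathbb H}$. As $m\ge1$, interpolation gives $\|\nu_u\|_{(1-m)}\lesssim\delta^{-1}\|u\|_{\mathbb H}$. Pair $\nu_u$ with $\mathcal E(U_\epsilon-I)v$ for $v\in\mathbb H$, and use (A.7) with $b=m-1$. This gives
$$\|(U_\epsilon^*-I)u\|_{\mathbb H}\lesssim(\epsilon/\delta)\|u\|_{\mathbb H}.$$

Apply this bound to each $(\Pi_{2^j\delta}-\Pi_{2^{j+1}\delta})f$. By (A.10) and Lemma A.4(a),
$$\ell\sqrt\epsilon\lesssim\tau_f(\delta)+\sum_{j\ge0}\frac{\epsilon}{2^j\delta}\,\tau_f(2^{j+1}\delta)\lesssim\tau_f(\delta)+\frac{\ell\epsilon}{\sqrt\delta}.$$
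Taking $\epsilon$ to be a small multiple of $\delta$ gives $\tau_f(\delta)\gtrsim\ell\sqrt\delta$ for $\delta\le h$. By Lemma A.4(a) again, $\tau_f(a\delta)\le\tau_f(\delta)/2$ for a small constant $a$. Therefore
$$\|(I-\Pi_\delta)f\|^2\ge(a\delta)^{2m}\big(\tau_f(\delta)^2-\tau_f(a\delta)^2\big)\gtrsim\ell^2\delta^{2m+1}.\qquad\square$$

### A.3 Upper Bound

*Proof of Proposition 3.2.* By (A.5), it suffices to work on $\mathcal G$. Let $F=P_{\le1/h}\mathcal Ef^*$ and $\Delta=f^*-F$. Then $\|\Delta\|^2\lesssim h^{2s}\le B_s(h)$, and
$$\mathcal L_r(\hat f_t,f^*)\lesssim\|\Delta\|^2+\mathcal L_r(F,F)+\mathcal M_r(S_tf^*-F)^2+\mathcal M_r(Z_t)^2 .$$
Lemma A.1(d) bounds the second term.

For the third term, Cauchy–Schwarz gives
$$\Lambda(F)^2\lesssim\sum_{1\le2^j\le2/h}2^{j(2m+1-2s)}\lesssim h^{-2m-1}B_s(h).$$
Hence, by Lemma A.4(b),
$$\|F-S_tF\|_{h,n}^2\lesssim B_s(h). \tag{A.11}$$
Also $\|S_t\Delta\|_{h,n}^2\le2\|\Delta\|_n^2$ by (A.1), and $\mathbb E\|\Delta\|_n^2=\|\Delta\|^2$. Lemmas A.1(a) and A.2 now give
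$$\mathbb E\big[\mathbf 1_{\mathcal G}\mathcal M_r(S_tf^*-F)^2\big]\lesssim(1+r/h)^dB_s(h).$$
By (A.4), this is $\lesssim\Psi_s(r,h)$.

For the last term, condition on $\mathbf X$ and write $Z_t(x)=a(x)^\top\xi$. By (A.1) and Lemma A.2, $\|S_ty\|_h\lesssim n^{-1/2}|y|$ for all $y\in\mathbb R^n$. So Lemma A.1(c) gives
$$|a(x)|\lesssim(nh^d)^{-1/2},\qquad|a(x)-a(x')|\lesssim(nh^d)^{-1/2}(|x-x'|/h)^{1/4}.$$
Thus $(nh^d)^{1/2}Z_t$ has sub-Gaussian increments for the pseudometric $(nh^d)^{1/2}|a(x)-a(x')|$. In this pseudometric, $B(x,r)$ has bounded diameter and $\epsilon$-covering number at most $(1+Cr/(h\epsilon^4))^d$. Dudley's inequality [23, Theorem 8.1.6] bounds the $L^2$ norm of the largest increment by a constant times the diameter plus the entropy integral. Hence
$$\mathbb E\Big[\sup_{B(x,r)}Z_t^2\,\Big|\,\mathbf X\Big]\lesssim\frac{\log(e+r/h)}{nh^d}.$$
Integrating over $x$ completes the proof. $\square$

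### A.4 Lower Bound

Convexity of the loss and symmetry of Gaussian noise give, for every $f\in L^2(\Omega)$ and every deterministic $t$,
$$R_A(\hat f_t,f)\ge\max\big\{\mathbb E\mathcal L_r(S_tf,f),\ \mathbb E\mathcal M_r(Z_t)^2\big\}. \tag{A.12}$$

**Lemma A.6 (Fitted Noise).** Let the noise be Gaussian. There is a constant $h_0>0$ such that, for $n^{-1/d}\le h\le h_0$, $t\in[h^{-2m},\infty]$ and $r\in[0,1]$,
$$\mathbb E\mathcal M_r(Z_t)^2\gtrsim\frac{\log(e+r/h)}{nh^d}.$$

*Proof.* Partition $\Omega$ into equal cubes $Q$ of side $\delta\in[Mh,2Mh]$, where $M$ is a large constant. We choose $h_0$ afterwards so that $r_0=2\sqrt d\,\delta\le1$. Let $x_Q$ be the center of $Q$, let $Q'$ be the concentric cube of half the side, and put $\psi_Q=\psi((\cdot-x_Q)/\delta)$.

Call $Q$ *regular* if $\mu_n(Q')\ge\mu(Q')/2$ and $\mu_n(Q)\le2\mu(Q)$. Since $n\delta^d\ge M^d$, Chebyshev's inequality shows that each cube is regular with probability at least $3/4$.

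Let $u=\sum a_Q\psi_Q$, where the sum is over regular cubes. Then $\|u\|_n^2\gtrsim\delta^d|a|^2$. By (A.2) and (A.3), $\|u-S_tu\|_n^2\lesssim M^{-2m}\delta^d|a|^2$. So for large $M$,
$$\operatorname{Var}\big(\langle Z_t,u\rangle_n\mid\mathbf X\big)=\frac{\sigma^2}n\|S_tu\|_n^2\gtrsim\frac{\delta^d|a|^2}n .$$
Given $\mathbf X$, the variables $W_Q=\delta^{-d}\langle Z_t,\psi_Q\rangle_n$ indexed by regular cubes are therefore centered Gaussian with covariance at least $c(nh^d)^{-1}I$. In law, they are the sum of an i.i.d. Gaussian vector with this variance and an independent centered vector. By Jensen's inequality, any $N\ge1$ of them satisfy
$$\mathbb E\big[\max W_Q^2\mid\mathbf X\big]\gtrsim\frac{\log(1+N)}{nh^d}.$$
Regularity also gives $|W_Q|\lesssim\sup_Q|Z_t|$.

**Case 1: $r\ge r_0$.** Each $B(x,r)$ contains at least $\max\{1,c(r/\delta)^d\}$ cubes. By Markov's inequality, at least half of them are regular with probability at least $1/2$. The claim follows.

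**Case 2: $r<r_0$.** It suffices to show that $\mathbb E\|Z_t\|^2\gtrsim1/(nh^d)$. The left side increases with $t$, so take $t=h^{-2m}$. As in [16], we use a bound on the RKHS norm to pass from point values to the $L^2$ norm. Case 1, and Lemma A.1(a) at scale $\epsilon h$, give
$$\frac1{nh^d}\lesssim\mathbb E\mathcal M_{r_0}(Z_t)^2\lesssim\epsilon^{-d}\,\mathbb E\|Z_t\|^2+\epsilon\,\mathbb E\|Z_t\|_{h,n}^2\qquad(0<\epsilon<1).$$

Apply Jensen's inequality to the concave function $z/(z+t^{-1})$ in an eigenbasis of $T=\mathbb ET_n$. Together with (A.1), this gives
$$\mathbb E\|Z_t\|_{h,n}^2\le\frac{4\sigma^2}n\,\mathbb E\operatorname{tr}\big[T_n(T_n+t^{-1})^{-1}\big]\le\frac{4\sigma^2}n\operatorname{tr}\big[T(T+t^{-1})^{-1}\big]\lesssim\frac1{nh^d}. \tag{A.13}$$
In the last step, the trace equals $\int\sup\{u(x)^2:\|u\|_h\le1\}\,d\mu(x)$, and Lemma A.1(c) applies. Taking $\epsilon$ to be a small constant finishes the proof. $\square$

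**Lemma A.7 (Boundary Bias).** Let $s$, $h$ and $f$ be as in Lemma A.5, with $h\ge h_n$. For every $p\in(0,1)$ there is $c_p>0$ such that
$$\mathbb P\Big(\inf_{t\le h^{-2m}}\|S_tf-f\|^2\ge c_pB_s(h)\Big)\ge1-p-\frac1n .$$

*Proof.* Let $\delta=\eta h$ with $0<\eta\le1$, and put $\phi=(I-\Pi_\delta)f/\|(I-\Pi_\delta)f\|$. Since $\|T\phi\|\le\delta^{2m}$, we have $\|T\phi\|_n\le p^{-1/2}\delta^{2m}$ with probability at least $1-p$.

Moreover, $\langle S_tf,\phi\rangle=\langle q_t(G)f,T\phi\rangle_n$, and $\|q_t(G)f\|_n$ increases with $t$. On the intersection of the event above with $\mathcal G$, Lemmas A.4(b) and A.5 give, for all $t\le h^{-2m}$,
$$\|f-S_tf\|\ge\langle f-S_tf,\phi\rangle\ge\ell h^{m+1/2}\big(c\eta^{m+1/2}-Cp^{-1/2}\eta^{2m}\big).$$
Since $2m>m+\frac12$, the bracket is positive for small $\eta$. $\square$

*Proof of Proposition 3.1.* We bound the worst-case risk below by each term of $\Psi_s$ in turn.

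**Step 1: The term $r^{2\min(1,s)}$.** By monotonicity in $r$, we may assume $0<r\le1/2$. The points $x$ and $x+re_1$ can both be moved to $x$. Hence every function $g$ satisfies
$$\mathcal L_r(g,f)\gtrsim\int_{\Omega\cap\{x_1\le1-r\}}|f(x+re_1)-f(x)|^2\,dx .$$
Take $f=cx_1$ if $s\ge1$, and $f=cr^s\sin(\pi x_1/r)$ if $s<1$. These functions lie in $\mathcal H^s(R)$ for a small constant $c$. This bound holds for every estimator, as in [5, 14].

**Step 2: The bias and noise terms.** If $h<h_n$, then $B_s(h)\lesssim1/(nh^d)$, so (A.12) and Lemma A.6 give both terms. Suppose now that $h\ge h_n$, so that $t=h^{-2m}$.

Let $\phi(x)=\chi(x)\cos(Nx_1)$, where $0\ne\chi\in C_c^\infty((0,1)^d)$ is fixed and $N=M/h$. For a large constant $M$, we have $\|\phi\|\asymp1$ and $\|\phi\|_{(b)}\lesssim N^b$ for each real $b$. By (A.1),
$$\Big|\int_\Omega\phi\,S_t\phi\,dx\Big|\lesssim\|\phi\|_{(-m)}\|S_t\phi\|_{\mathbb H}\lesssim M^{-m}.$$
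Thus $\|S_t\phi-\phi\|\gtrsim1$, and the target $cN^{-s}\phi$ gives the lower bound $h^{2s}$.

This bound dominates both terms when $h$ exceeds a constant, and it equals $B_s(h)$ when $s<m+\frac12$. For small $h$, Lemma A.6 gives the noise term, and Lemma A.7 gives $B_s(h)$ when $s\ge m+\frac12$.

**Step 3: The term $\Gamma_s$ for $s\le d/2$.** We may assume $r\ge C_1h$ with $C_1$ large, since otherwise $\Gamma_s(r,h)\lesssim r^{2s}$. Partition $\Omega$ into cubes $Q$ of side $\varrho=1/\lceil\sqrt d/r\rceil\asymp r$, with centers $x_Q$. Let $\delta=Mh$. Put $k=1$ if $s<d/2$, and $k=\lfloor\log_2(\varrho/\delta)\rfloor$ if $s=d/2$. Define
$$\phi_j=\sum_Q\psi\Big(\frac{\cdot-x_Q}{2^j\delta}\Big),\qquad u=\frac1k\sum_{j=0}^{k-1}\phi_j .$$

By (A.3), $\|\phi_j\|_{(b)}^2\lesssim\varrho^{-d}(2^j\delta)^{d-2b}$. For $i\le j$, the inner product of $\phi_i$ and $\phi_j$ in $H^{d/2}(\mathbb R^d)$ is at most $\|\phi_i\|_{(0)}\|\phi_j\|_{(d)}\lesssim\varrho^{-d}2^{-d(j-i)/2}$. In both cases, therefore,
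$$\|u\|_{H^s}^2\lesssim\frac{\delta^{d-2s}}{k\varrho^d},\qquad\|u\|_{\mathbb H}^2+\|\phi_0\|_{\mathbb H}^2\lesssim\frac{\delta^{d-2m}}{\varrho^d},\qquad\|u\|\lesssim\frac1k\Big(\frac{2^k\delta}\varrho\Big)^{d/2}.$$

The functions $u$ and $\phi_0$ are nonnegative, and both equal $1$ on a cube of side $\delta/2$ around each $x_Q$. Since $t\ge h^{-2m}$, (A.2) gives, for a large constant $M$,
$$\mathbb E\langle S_tu,\phi_0\rangle_n\ge(c-CM^{-2m})(\delta/\varrho)^d\gtrsim(\delta/\varrho)^d .$$
Since $n\delta^d\ge1$, we have $\mathbb E[\mu_n(Q\cap\operatorname{supp}\phi_0)^2]\lesssim\delta^{2d}$. By Cauchy–Schwarz,
$$\mathbb E\langle S_tu,\phi_0\rangle_n\lesssim(\delta/\varrho)^d\Big(\mathbb E\sum_Q\varrho^d\sup_Q|S_tu|^2\Big)^{1/2}.$$

Each $Q$ has diameter at most $r$, so the last two displays imply $\mathbb E\mathcal M_r(S_tu)^2\gtrsim1$. For large $C_1$ the norm $\|u\|$ is small, and hence
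$$\mathbb E\mathcal L_r(S_tu,u)\ge\tfrac12\mathbb E\mathcal M_r(S_tu)^2-\|u\|^2\gtrsim1 .$$
By (A.12), the target $Ru/\|u\|_{H^s}$ has risk $\gtrsim k\varrho^d\delta^{2s-d}\asymp\Gamma_s(r,h)$. $\square$

## Appendix B. Proof of Section 4

### B.1 Proof of Theorem 4.1

For (i), apply Proposition 3.2 with $h=\max(h_*,r)$. Then $\Gamma_s(r,h)\lesssim r^{2s}$, the noise term is $\lesssim\rho_n$, and $B_s(h)\lesssim\rho_n+r^{2\min(1,s)}$. If $s>d/2$ and $h=h_*$, the noise term is $\lesssim(1+r/h_*)^dB_s(h_*)$, and (A.4) applies with $\Gamma_s=0$.

For (ii), the term $r^{2\min(1,s)}$ was obtained for all estimators in Step 1 of the proof of Proposition 3.1. If $s<d/2+1$, the term $\rho_n$ is the classical minimax lower bound for the $L^2$ risk ([21]; see [5, Proposition 3.1]).

Now let $s\ge d/2+1$. It suffices to find $f\in\mathcal H^s(R)$ such that
$$\mathbb P\Big(\inf_{0\le t\le\infty}\|\hat f_t-f\|^2\ge c\rho_n\Big)\ge c. \tag{B.1}$$
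Let $h=Mh_*$ with a large constant $M$. Put $\bar t=h^{-2m}$, and take $f$ from Lemma A.5.

**Step 1: Designs with large variance.** Let $v=\mathbb E[\|Z_{\bar t}\|^2\mid\mathbf X]$. By Lemma A.6, $\mathbb Ev\gtrsim1/(nh^d)$. By Section A.3, $v\lesssim1/(nh^d)$ on $\mathcal G$. By (A.5) with $f^*=0$, $\mathbb E[v\mathbf 1_{\mathcal G^c}]\lesssim1/n$. Hence there are $c_1,p_0>0$, independent of $M$, such that
$$\mathcal G'=\mathcal G\cap\{v\ge c_1/(nh^d)\}$$
has probability at least $p_0$ for large $n$.

**Step 2: Times $t\le\bar t$.** On $\mathcal G$, monotonicity of $q_t$ gives $\sup_{t\le\bar t}\|Z_t\|\le4\|Z_{\bar t}\|_{h,n}$. Combine (A.13), Markov's inequality and Lemma A.7 with $p=p_0/4$. With probability at least $1-p_0/2-o(1)$,
$$\inf_{t\le\bar t}\|\hat f_t-f\|\ge cB_s(h)^{1/2}-C(nh^d)^{-1/2},$$
where $c$ and $C$ do not depend on $M$. For large $n$ we have $nh^dB_s(h)\gtrsim M^{2d+2}$. Fix $M$ so large that the right side is $\gtrsim\rho_n^{1/2}$.

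**Step 3: A fixed time $t\ge\bar t$.** Condition on a design in $\mathcal G'$. The covariance operator of $Z_{\bar t}$ in $L^2(\mu)$ has trace $v$. By (A.1) and Lemma A.2, its eigenvalues $a_i$ are $O(1/n)$. For independent standard normal $g_i$, Lemma 1 of [10] states that
$$\mathbb P\Big(\sum a_i(g_i^2-1)\le-2\big(x\textstyle\sum a_i^2\big)^{1/2}\Big)\le e^{-x}.$$
It follows that $\mathbb P(\|Z_{\bar t}\|^2\le v/2\mid\mathbf X)\le e^{-cnv}$.

Since $q_t(G)^2\succeq q_{\bar t}(G)^2$, the variable $Z_t$ has the law of $Z_{\bar t}$ plus an independent Gaussian element. By Anderson's inequality, translating a centered ball cannot increase its measure under a centered Gaussian law. Therefore
$$\mathbb P\big(\|\hat f_t-f\|^2\le v/2\mid\mathbf X\big)\le e^{-ch^{-d}}\qquad(\bar t\le t\le\infty). \tag{B.2}$$

**Step 4: All times $t\ge\bar t$.** The function $\operatorname{tr}e^{-tG}$ decreases continuously from $n$ to $0$. Since $\hat f_t=(I-e^{-tT_n})\hat f_\infty$,
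$$\|\hat f_t-\hat f_{t'}\|_{\mathbb H}\le\big|\operatorname{tr}e^{-tG}-\operatorname{tr}e^{-t'G}\big|\,\|\hat f_\infty\|_{\mathbb H}.$$
So there are $O(n^5)$ times in $[\bar t,\infty]$, depending only on $\mathbf X$, whose fits approximate every $\hat f_t$ with $t\ge\bar t$ to within $n^{-4}\|\hat f_\infty\|_{\mathbb H}$.

With probability $1-o(1)$, the inputs are $n^{-3}$-separated and $|Y|^2\le n^2$. The function $\hat f_\infty$ is the minimum norm interpolant, so (A.3) then gives $\|\hat f_\infty\|_{\mathbb H}^2\lesssim n^5$. The approximation error is thus $O(n^{-3/2})=o(\rho_n^{1/2})$.

Since $h^{-d}$ grows polynomially in $n$, we may take a union bound in (B.2) over these times. It shows that $\inf_{t\ge\bar t}\|\hat f_t-f\|^2\gtrsim\rho_n$ with probability at least $p_0-o(1)$. Intersecting with the event of Step 2 proves (B.1). $\square$

### B.2 Proof of Theorem 4.2

Write $\hat f_{[j]}=\hat f_{t_j}$ and $\|\cdot\|_{[j]}=\|\cdot\|_{2^{-j},n}$. These norms decrease with $j$, and
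$$n^{-1}y^\top A_jy=\|(S_{t_j}-S_{t_{j-1}})y\|_{[j]}^2 .$$
Let $j_*$ be the least integer with $2^{-j_*}\le h_*$. For large $n$, we have $j_*\le J$ and $2^{-J}\ge h_n$. Let $\Delta$ be as in Section A.3 with $h=2^{-j_*}$, and put $W=\|\Delta\|_n^2+\rho_n$. Then $\mathbb EW\lesssim\rho_n$.

**Step 1: Noise.** We have $\|A_j\|_{\mathrm{op}}\le2$. On $\mathcal G$, Lemmas A.1(c) and A.2 give
$$\operatorname{tr}A_j\le4\operatorname{tr}\big[T_n(T_n+t_j^{-1})^{-1}\big]=\frac4n\sum_i\sup\{u(X_i)^2:\|u\|_{[j]}\le1\}\lesssim2^{jd}.$$
Hence $V_j\asymp2^{jd}/n$ on $\mathcal G$.

For a positive semidefinite matrix $A$, Theorem 2.1 of [6] states that
$$\mathbb P\Big(\xi^\top A\xi>\sigma^2\big(\operatorname{tr}A+2\sqrt{x\operatorname{tr}A^2}+2x\|A\|_{\mathrm{op}}\big)\Big)\le e^{-x}.$$
The threshold is at most $\sigma^2(2\operatorname{tr}A+3x\|A\|_{\mathrm{op}})$. Take $A=A_j$ and $x=2^{jd}$. The event
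$$\mathcal N=\{n^{-1}\xi^\top A_j\xi\le V_j\text{ for all }j_*<j\le J\}$$
then satisfies $\mathbb P(\mathcal N^c\mid\mathbf X)\lesssim e^{-h_*^{-d}}$. Conditional Cauchy–Schwarz gives
$$\mathbb E\big[\mathbf 1_{\mathcal N^c}\|Y\|_n^2\mid\mathbf X\big]\lesssim\big(1+\|f^*\|_n^2\big)e^{-h_*^{-d}/2}.$$
By (A.5) and (A.6), the complement of $\mathcal G\cap\mathcal N$ contributes $O(1/n)$ to the risk. From now on we work on $\mathcal G\cap\mathcal N$.

**Step 2: Signal.** For $j_*\le k\le l$ we have $0\le q_{t_l}(z)-q_{t_k}(z)\le e^{-t_{j_*}z}q_{t_l}(z)$. By (A.1) and (A.11),
$$\|(S_{t_l}-S_{t_k})f^*\|_{[l]}^2\le2\|e^{-t_{j_*}G}f^*\|_n^2\lesssim W. \tag{B.3}$$
If $\hat\jmath>j_*$, the definition of $\hat\jmath$ gives $2V_{\hat\jmath}^{1/2}<CW^{1/2}+V_{\hat\jmath}^{1/2}$. In all cases, therefore,
$$2^{d\max(\hat\jmath,j_*)}\lesssim nW. \tag{B.4}$$

**Step 3: Comparison of fits.** We claim that, if $k\le l$ both lie between $\hat\jmath$ and $j_*$, then
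$$\|\hat f_{[l]}-\hat f_{[k]}\|_{[l]}^2\lesssim W. \tag{B.5}$$
If $\hat\jmath\le j_*$, the norm is at most $\sum_{k<j\le l}2V_j^{1/2}\lesssim\rho_n^{1/2}$. If $\hat\jmath>j_*$, its signal part is bounded by (B.3). Its noise part is at most $\sum_{k<j\le l}V_j^{1/2}$, which is $\lesssim W^{1/2}$ by (B.4).

**Step 4: The rule $\hat t_r$.** The indices $\min(\hat\jmath,j_r)$ and $\min(j_*,j_r)$ are either equal or both between $\hat\jmath$ and $j_*$. Both correspond to scales at least $r$. By (B.5) and Lemmas A.1(a) and A.2, the difference of the two fits satisfies $\mathcal M_r^2\lesssim W$.

The second index is deterministic, and its scale has order $\max(h_*,r)$. As in the proof of Theorem 4.1(i), its fit has risk $\lesssim r^{2\min(1,s)}+\rho_n$. This proves the first claim.

**Step 5: The rule $\hat t$ for $s>d/2$.** The same lemmas, with (B.4) and (B.5), give
$$\mathcal M_r\big(\hat f_{[\hat\jmath]}-\hat f_{[j_*]}\big)^2\lesssim W+nr^dW^2 .$$
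Cauchy–Schwarz in frequency gives $\|\Delta\|_\infty^2\lesssim h_*^{2s-d}$. Hence
$$\mathbb E\|\Delta\|_n^4\le\|\Delta\|^4+n^{-1}\|\Delta\|_\infty^2\|\Delta\|^2\lesssim\rho_n^2 .$$
By (A.4), $nr^d\,\mathbb EW^2\lesssim(r/h_*)^d\rho_n\lesssim r^{2\min(1,s)}+\rho_n$. The risk of $\hat f_{[j_*]}$ obeys the same bound, by Proposition 3.2 and (A.4). $\square$

*Proof of Remark 4.2.* Set $B_s(h)=h^{2s}$ and $\rho_n=n^{-2s/(2s+d)}$. Section A.1 uses only that $\mathbb H=H^m(\Omega)$ with $m\ge(d+1)/2$. Sections A.3 and B.2 depend on Section A.2 only through (A.11). For $s\le m$, that bound follows directly from (A.2):
$$\|F-S_tF\|_{h,n}^2\le2h^{2m}\|F\|_{\mathbb H}^2\lesssim h^{2s}.\qquad\square$$

### B.3 Proof of Corollary 4.3

For any functions $g$ and $g'$,
$$\big|\mathcal L_r(g,f^*)^{1/2}-\mathcal L_r(g',f^*)^{1/2}\big|\le\|g-g'\|_\infty .$$
By Lemma 2.2 and dominated convergence over the data, $\mathcal L_r(\hat f^{NN}_{\tilde t},f^*)\to\mathcal L_r(\hat f_{\tilde t},f^*)$ in probability as the width grows. Markov's inequality gives the upper bound, and Fatou's lemma gives the lower bound. $\square$

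## Appendix C. Proof of Section 5

*Proof of Corollary 5.1.* Apply Theorem 3.3 with $h=h_*=n^{-1/(2s+d)}$. The noise term is $\lesssim(1+r/h_*)^dB_s(h_*)$. By (A.4), it is absorbed by the other three terms of $\Psi_s$. $\square$

*Proof of Theorem 5.2.* Apply (A.12) and Lemma A.6 with $h=n^{-1/d}$. Here $h^{-2m}=n^{1+1/d}$ and $\log(e+r/h)\asymp\log(e+nr^d)$, which gives the lower bound. If $s>d/2$ and $h\in[h_n,1]$, every term of $\Psi_s(r,h)$ is bounded. Proposition 3.2 then gives the second statement. $\square$
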